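# Train First, Validate Last: The Price of Unknown Noise in Elastic Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In elastic distributed training, the cluster decides how many stochastic gradients a job receives in each round. With a constant batch size, adaptive methods match an optimally tuned one without being told the noise level. We show that this fails when the batch size can shrink. We study smooth objectives with unbiased, bounded-variance gradients in unrestricted dimension. For convex objectives with a minimizer in a known bounded domain, $T$ rounds, and batch sizes within a factor $K$ of each other, not knowing the noise multiplies the minimax error by $\Theta(\min\{T,K^{2/5}\})$ on the worst schedule. For the gradient norm of non-convex objectives, the factor is $\min\{T^{1/4},K^{1/6}\}$ up to logarithms. One decrease of the batch size forces these losses, whereas non-decreasing schedules lose at most $O(\log^3T)$. More generally, for every schedule we determine, up to $O(\log^3T)$, all guarantees that one algorithm can give across noise levels. Up to this factor, every algorithm is dominated at all noise levels by one that trains until some round and uses the later rounds only for validation.

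## 1. Introduction

A training job on a shared cluster gains and loses machines while it runs. Lin et al. [1] named this setting *elastic distributed training* and proposed a learning rate rule for it. In their experiments, a sudden increase of the batch size disrupts training, while a sudden decrease does not. Their convergence theorem covers arbitrary machine counts, but its step size depends on the variance of the stochastic gradients.

The variance matters because it determines whether a small batch is worth a step. It is also unknown in practice. Under static resources this does little harm: for smooth convex problems on a bounded domain, adaptive methods attain the optimal rate without knowing it [2, 3]. Systems built for changing resources estimate the noise during training [4, 5]. We ask whether any method can be as good as a tuned one on every resource schedule.

The answer is no. Consider a convex job that receives $\sqrt T$ very large batches, followed by about $T$ single samples. If the gradients are exact, all rounds are useful and the optimal error is of order $T^{-2}$. If the noise is large, one should ignore the small rounds and accept error $T^{-1}$. But large noise may come from rare samples that matter only in a region reached after the large batches have ended. The small rounds then look noiseless, and following them leads to constant error. Every algorithm loses a factor of order $T$ in one of the two cases, even if it knows the schedule in advance.

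This mechanism turns out to be the only obstruction, up to logarithms. Whatever is learned after round $t$ can be checked only with the samples that arrive after round $t$.

For the convex and non-convex classes of Section 2, our contributions are:

1. A characterization, for every schedule and up to a factor $O(\log^3T)$, of the guarantees achievable simultaneously over all noise levels. The optimal ones form a one-parameter family indexed by the round at which training stops (Theorem 3).
2. The worst-case price of unknown noise in terms of the number of rounds and the range of batch sizes. It is tight up to constants in the convex case and up to logarithms in the non-convex case (Theorem 4).
3. An algorithm that attains the whole family up to logarithmic factors. Its queries need no knowledge of the schedule beyond an upper bound on the total number of gradients.

## 2. Background

### 2.1 Smooth Stochastic Optimization

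**Assumption 1.** The objective $F:\mathbb R^d\to\mathbb R$ has a $1$-Lipschitz gradient. A query $x\in X$ returns $g(x,\xi)$ for a fresh independent sample $\xi$, where
$$\mathbb E\,g(x,\xi)=\nabla F(x),\qquad \mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2 .$$
We consider two settings.

* **(C)** $F$ is convex. The known closed convex set $X$ has diameter at most $1$ and contains a global minimizer of $F$. The loss of $x\in X$ is $\ell_F(x)=F(x)-\min F$.
* **(N)** $X=\mathbb R^d$ and $F(0)-\inf F\le1$. The loss is $\ell_F(x)=\min\{1,\|\nabla F(x)\|\}$.

Other smoothness constants, diameters and initial gaps reduce to these by rescaling. Setting (N) has the assumptions of the theorem in [1]. Its loss is truncated at the order of the initial gradient, since $\|\nabla F(0)\|\le\sqrt2$. In both settings the loss is at most $1$. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

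Each setting has a *base method* that does not use $\sigma$. For every $k\ge1$, after $k$ sequential mini-batch gradients of size $B$, it holds a point with expected loss at most
$$C\left(k^{-\alpha}+\sigma k^{-\beta}B^{-1/2}\right),\qquad (\alpha,\beta)=\begin{cases}(2,\ 1/2)&\text{in (C)},\\ (1/2,\ 0)&\text{in (N)}.\end{cases}\tag{1}$$

In (C), this is the guarantee of the universal stochastic fast gradient method [3], which needs only the domain and its diameter.

In (N), take SGD from $0$ with unit step size. Smoothness gives
$$F(x-g)\le F(x)-\tfrac12\|\nabla F(x)\|^2+\tfrac12\|g-\nabla F(x)\|^2 .$$
A uniformly chosen point among the first $k$ iterates therefore satisfies $\mathbb E\|\nabla F\|^2\le2/k+\sigma^2/B$. So (1) holds even without truncation.

### 2.2 Data Parallel Training under a Resource Schedule

A *schedule* is a sequence $b=(b_1,\dots,b_T)$ of positive integers, fixed independently of the samples. Write $N_{>t}=\sum_{s>t}b_s$ and $N=N_{>0}$.

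In round $t$, an algorithm chooses $b_t$ query points, based on earlier rounds and its own randomness. It sees every individual answer. The points may differ, so this includes ordinary data parallel training. After round $T$ the algorithm outputs a point of $X$. Unless stated otherwise, it knows the schedule.

The *risk* $r_A(\sigma)$ of an algorithm $A$ is the supremum of its expected loss over all dimensions and all problems satisfying Assumption 1 with noise level $\sigma$. It is non-decreasing in $\sigma$. Define
$$r^*(\sigma)=\inf_A r_A(\sigma),\qquad \operatorname{Price}(b)=\inf_A\ \sup_{\sigma\ge0}\ \frac{r_A(\sigma)}{r^*(\sigma)} .$$
The benchmark $r^*$ may use a different algorithm for each $\sigma$. The price is the factor lost by having to use one algorithm for all $\sigma$.

## 3. Methods

In this section, we first measure the progress that a schedule allows, and then describe the algorithm.

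### 3.1 Progress under a Schedule

For an integer $B\ge1$, let $k_t(B)$ be the largest number of disjoint intervals of rounds within $1,\dots,t$ that each contain at least $B$ samples. We call these intervals *blocks*. Motivated by (1), define
$$E_t(\sigma)=\min\Big\{1,\ \min_{B:\,k_t(B)\ge1}\big[k_t(B)^{-\alpha}+\sigma\,k_t(B)^{-\beta}B^{-1/2}\big]\Big\},$$
with $E_0=1$. Let $S_t(B)=\sum_{s\le t}\min\{1,b_s/B\}$.

**Lemma 1.**

(a) $k_t(B)\le S_t(B)\le2k_t(B)+1$.

(b) $E_t(\lambda\sigma)\le\lambda E_t(\sigma)$ for $\lambda\ge1$, and $E_t\le4E_{t+1}$.

(c) $E_t(\sigma)\ge\max\{t,1\}^{-\alpha}$ and $E_t(\sigma)\ge\min\{1,\sigma/\sqrt N\}$. In (N), also $E_t(\sigma)\ge\min\{1,(\sigma/\sqrt N)^{1/2}\}$.

(d) If two schedules, or prefixes of schedules, satisfy $S'(B)\ge S(B)/2$ for all $B$, then $E'\le64E$.

*Proof.* (a) Every block contributes at least $1$ to $S_t(B)$. Conversely, cut blocks greedily. Each contributes at most $2$, and the remainder contributes less than $1$.

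(b) The first claim is immediate. For the second, $k_t(B)\ge k_{t+1}(B)-1\ge k_{t+1}(B)/2$ when $k_{t+1}(B)\ge2$. Terms with $k_{t+1}(B)=1$ are at least $1$.

(c) Use $k_t(B)\le t$ and $Bk_t(B)\le N$. The last claim also uses the AM–GM inequality.

(d) By (a), $k'(B)\ge(k(B)-2)/4$, which is at least $k(B)/8$ when $k(B)\ge4$. Terms with $k(B)\le3$ are at least $1/9$. ∎

### 3.2 Train-Then-Validate

The algorithm takes a set $\mathcal B$ of batch sizes containing $1$, and an integer $\Lambda\ge\max\{|\mathcal B|,\,2+\log_2T\}$. Its output also depends on a *split time* $t\in\{0,\dots,T-1\}$.

**Sharing the Workers.** Number the gradient evaluations, called *slots*, in order of time. Odd slots are dealt cyclically to $\Lambda$ training tasks. Even slots are dealt cyclically to $\Lambda^4$ validation tasks. A task with nothing to do wastes its slot.

**Training.** For each $B\in\mathcal B$, one task runs the base method. It evaluates its current query point in each of its slots. At the end of a round in which it holds at least $B$ gradients, it passes the average of the first $B$ to the base method and discards the rest. The points held after $0,1,2,4,\dots$ such steps are saved as *candidates*. There are at most $\Lambda^2$ candidates.

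**Validation.** In (N), each candidate has a task that averages stochastic gradients at that point.

In (C), each unordered pair of candidates $x,x'$ has a task. For $M=1,2,4,\dots$ in turn, it computes
$$\widehat\Delta(x,x')=\frac1M\sum_{i=1}^M\Big\langle g\Big(x'+\tfrac{i-1/2}{M}(x-x'),\ \xi_i\Big),\ x-x'\Big\rangle,\tag{2}$$
and it keeps the last completed value. This estimates $F(x)-F(x')$. We set $\widehat\Delta(x',x)=-\widehat\Delta(x,x')$ and $\widehat\Delta(x,x)=0$.

Each task starts in the round after its candidates become available.

**Selection.** Only candidates available by the end of round $t$ are eligible. If $t=0$, return the initial point. Otherwise let $n=\lfloor N_{>t}/(2\Lambda^4)\rfloor$.

* In (C), if $n\ge t$, return the eligible $x$ that minimizes $\max_{x'}\widehat\Delta(x,x')$ over eligible $x'$.
* In (N), if $n\ge1$, return the eligible candidate whose averaged gradient has the smallest norm.
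* In the remaining cases, return the last eligible candidate of the run with $B=1$.

**Choice of Batch Sizes.** If the schedule and $t$ are known, let $\mathcal B$ consist of $1$ and the numbers $\max\{B:k_t(B)\ge2^i\}$ for $1\le 2^i\le t$. Then $\Lambda=2+\lceil\log_2T\rceil$ is admissible.

If only a bound $\bar N\ge N$ is known, let $\mathcal B$ be the powers of two up to $\bar N$, and let $\Lambda=2+\lceil\log_2\bar N\rceil$. In this *online* version, the queries depend neither on future batch sizes nor on $t$. The split time can be chosen after the run.

## 4. Related Work

### 4.1 Training with Changing Resources

Dynamic SGD [1] extends the linear scaling rule [6] to changing batch sizes. McCandlish et al. [7] relate the largest useful batch size to the gradient noise, and AdaScale [4] and Pollux [5] estimate this noise online. Recent theory of adaptive batching [8] treats the batch size as a choice of the optimizer. Here it is imposed by the cluster.

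Tyurin [9], building on Rennala SGD [10], treats arbitrarily varying computation power with *known* $\sigma$. He obtains tight non-convex bounds for zero-respecting algorithms, together with convex upper bounds. Our block count and Proposition 2 are the synchronous counterparts of those results. They serve as our benchmark.

### 4.2 Adaptive Stochastic Optimization

Under static resources, [2, 3] adapt to unknown noise at a constant cost on bounded domains. Carmon and Hinder [11] introduced the price of adaptivity. Their work and that of Attia and Koren [12] and Khaled and Jin [13] give convex impossibility results in which the distance to the optimum is unknown. The idea of hiding a change of objective in rare samples comes from this line of work. In our problem, the domain and the smoothness constant are known, and the obstruction comes from the order of the batches.

Selecting among runs by estimated gradient norm follows [14, 12]. Our hard functions adapt the chains of Nesterov [15] and Carmon et al. [16]. We hide their directions as in [17, 16] and mask the next link as in [18, 19]. To these tools we add a penalty that cannot be observed before a given round, and an argument that reduces all trade-offs between noise levels to one split time.

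## 5. Theoretical Results

All statements hold in both (C) and (N) unless a setting is named. The proofs are in the appendix.

### 5.1 Known Noise

**Proposition 2.** For every schedule and every $\sigma\ge0$, we have $cE_T(\sigma)\le r^*(\sigma)\le CE_T(\sigma)$.

**Remark 1.** The sum $S_T$ does not depend on the order of the rounds. By Lemma 1(d), permuting a schedule changes $r^*$ by at most a constant factor.

### 5.2 Unknown Noise

For $0\le t<T$, define
$$\Psi_t(\sigma)=\min\Big\{1,\ E_t(\sigma)+\frac{\sigma}{\sqrt{N_{>t}}}\Big\}.$$
The first summand is the error of tuned training on the first $t$ rounds. The second is the statistical error of validation on the remaining rounds.

**Theorem 3 (Achievable Guarantees).** Fix any schedule.

(i) For every algorithm $A$, there is one $t\in\{0,\dots,T-1\}$ such that
$$r_A(\sigma)\ge c\,\Psi_t(\sigma)\qquad\text{for all }\sigma\ge0 .$$

(ii) For every such $t$, Train-Then-Validate satisfies
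$$r(\sigma)\le C\Lambda^3\,\Psi_t(\sigma)\qquad\text{for all }\sigma\ge0 .$$
Here $\Lambda=O(\log2T)$ if the schedule is known, and $\Lambda=O(\log2\bar N)$ in the online version.

**Remark 2.** Part (i) covers every learning rate rule, every form of momentum and every online estimate of the noise. Together with Proposition 2, the theorem shows that, up to a factor $C\log^3(2T)$,
$$\operatorname{Price}(b)\approx\min_{0\le t<T}\ \sup_{\sigma\ge0}\ \frac{\Psi_t(\sigma)}{E_T(\sigma)} .$$

### 5.3 Increasing vs. Decreasing Batch Size

**Theorem 4 (Price of Unknown Noise).**

(a) For integers $T,K\ge1$, let $P(T,K)$ be the supremum of $\operatorname{Price}(b)$ over schedules with $T$ rounds and $\max_tb_t\le K\min_tb_t$. In (C),
$$P(T,K)=\Theta\big(\min\{T,K^{2/5}\}\big).$$
In (N),
$$c\min\{T^{1/4},K^{1/6}\}\le P(T,K)\le C\log^3(2T)\min\{T^{1/4},K^{1/6}\}.$$
Both lower bounds hold for schedules whose batch size changes at most once, from $K$ to $1$.

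(b) Every non-decreasing schedule has $\operatorname{Price}(b)\le C\log^3(2T)$.

(c) Every schedule has $\operatorname{Price}(b)\le C\log^3(2T)\sqrt{N/b_T}$.

**Remark 3.** Reversing the hard schedule of (a) leaves the tuned error unchanged up to constants, but makes the price polylogarithmic. This asymmetry is opposite to the one observed in [1]. There is no conflict, since those experiments concern a particular optimizer and particular data. By (c), a scheduler can also remove the polynomial loss by reserving a constant fraction of the samples for the last round.

**Remark 4.** The lower bounds of order $T$ in (C) and $T^{1/4}$ in (N) persist if $\sigma$ bounds the noise almost surely, provided $K=T^4$ (Appendix C). They do rely on rare samples. We make no claim for noise models, such as Gaussian noise, whose scale can be estimated from a few draws.

## 6. Conclusion and Future Work

With known noise, the order in which resources arrive affects the minimax error only by a constant. With unknown noise, a shrinking batch size can cost a polynomial factor. Up to logarithms, the best response is to stop training at some round and validate afterwards. It remains open how much of the factor $\log^3T$ is necessary, and which assumptions on the noise remove the polynomial price. Our results concern the worst case in high dimension, and we have not tested the algorithm experimentally.

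# Appendix

## A. Analysis of Train-Then-Validate

We prove Theorem 3(ii). Since the loss is at most $1$ and $\Psi_0=1$, it suffices to bound the risk by $C\Lambda^3(E_t(\sigma)+\sigma/\sqrt{N_{>t}})$ for $t\ge1$. Write $e(x)=F(x)-\min F$ in (C), and $e(x)=\|\nabla F(x)\|$ in (N).

**A Good Candidate.** Fix $B\in\mathcal B$ with $k=k_t(B)\ge1$. The rounds spanned by $2\Lambda$ successive blocks contain at least $B$ slots of the task for $B$. That task therefore makes at least $\lfloor k/(2\Lambda)\rfloor$ steps by round $t$. If $k\ge2\Lambda$, its last eligible candidate $x$ has at least $k/(8\Lambda)$ steps, and (1) gives
$$\mathbb E\,e(x)\le C\big(\Lambda^\alpha k^{-\alpha}+\Lambda^\beta\sigma k^{-\beta}B^{-1/2}\big).\tag{3}$$
If $k<2\Lambda$, then (3) still holds, by (1) when a step has been made and by $e(x)\le\sqrt2$ otherwise.

For both choices of $\mathcal B$, every $B$ with $k_t(B)\ge1$ has some $B'\in\mathcal B$ with $B'\ge B/2$ and $k_t(B')\ge k_t(B)/2$. The initial point is also a candidate. Hence some eligible candidate $x_*$, whose index depends only on $b$, $t$ and $\sigma$, satisfies
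$$\mathbb E\,e(x_*)\le C\Lambda^2E_t(\sigma).\tag{4}$$

Every validation task for eligible candidates receives at least $n$ slots, and its samples are independent of the candidates. If $n\ge1$, then $n\ge N_{>t}/(4\Lambda^4)$.

**Selection in (N).** Suppose $n\ge1$. Let $Z$ be the largest error among the averaged gradients of eligible candidates. Bounding the maximum by the root of the sum of squares gives
$$\mathbb EZ\le\Lambda\sigma/\sqrt n\le2\Lambda^3\sigma/\sqrt{N_{>t}} .$$
The output satisfies $e(\hat x)\le e(x_*)+2Z$, so (4) gives the claim.

If $n=0$, then $N_{>t}<2\Lambda^4$. Applying (3) with $B=1$ and $k=t$ gives $\mathbb E\,e(\hat x)\le C(\sqrt{\Lambda/t}+\sigma)$. This suffices, because $t^{-1/2}\le E_t(\sigma)$ and $\sigma\le\sqrt2\Lambda^2\sigma/\sqrt{N_{>t}}$.

**Selection in (C).** Suppose $n\ge t$. Every estimate (2) between eligible candidates has $M\ge n/4$.

The function $p(s)=\langle\nabla F(x'+s(x-x')),x-x'\rangle$ is non-decreasing, and its integral over $[0,1]$ is $e(x)-e(x')$. Since $\|\nabla F\|^2\le2e$ and $\|x-x'\|\le1$, the error of the midpoint rule is at most
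$$\frac{p(1)-p(0)}M\le\frac{\sqrt{2e(x)}+\sqrt{2e(x')}}M\le\frac{e(x)+e(x')}2+\frac2{M^2}.$$
The sampling error of (2) has second moment at most $\sigma^2/M$.

Let $Z$ be the largest absolute sampling error over eligible pairs containing $x_*$. Then $\mathbb EZ\le2\Lambda\sigma/\sqrt n$. With $\eta=Z+32/n^2$, every eligible $x$ satisfies
$$\widehat\Delta(x,x_*)\ge\tfrac12e(x)-\tfrac32e(x_*)-\eta .$$
By antisymmetry, $\max_x\widehat\Delta(x_*,x)\le\frac32e(x_*)+\eta$. The selection rule gives the same upper bound for $\widehat\Delta(\hat x,x_*)$. Therefore
$$e(\hat x)\le6e(x_*)+4\eta .$$
The claim follows from (4) and $n^{-2}\le t^{-2}\le E_t(\sigma)$.

If $n<t$, then $N_{>t}<2\Lambda^4t$. Applying (3) with $B=1$ and $k=t$ gives
$$\mathbb E\,e(\hat x)\le C\big(\Lambda^2t^{-2}+\sigma\sqrt{\Lambda/t}\big)\le C\Lambda^3\big(E_t(\sigma)+\sigma/\sqrt{N_{>t}}\big).\qquad∎$$

## B. Lower Bounds

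### B.1 A Chain with a Late Penalty

Let $m$ be even, let $u_1,\dots,u_m\in\mathbb R^d$ be unit vectors, and write $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$. We use functions of the form
$$v_0=1,\quad v_i=\langle u_i,\rho(x_i)\rangle,\quad \varphi_i=\varphi(v_{i-1},v_i),\qquad F=h+\sum_{i=1}^m\varphi_i,\qquad W=\sum_{i>m/2}w(v_i).$$
We call $\varphi_i$ a *link* and $W$ the *penalty*.

**Lemma 5.** In each setting there is an absolute constant $c_1\in(0,1)$ with the following property. For all even $m$ and all $d$, there are $X,h,\rho,\varphi,w$ independent of the $u_i$, and $\theta\in(0,1)$ and $Q<\infty$ depending only on $m$, such that for all $x\in X$ and $a\in[0,1]$:

* **(H1)** $\|\rho(x_i)\|\le Q$, the gradient of $\varphi$ vanishes on $[-\theta,\theta]^2$, and $w'$ vanishes on $[-\theta,\theta]$.
* **(H2)** $F+aW$ belongs to the class, $\|\nabla\varphi_i(x)\|\le m^{\beta-\alpha}$, and $\|\nabla W(x)\|\le1$.
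* **(H3)** If $\ell_F(x)<c_1m^{-\alpha}$, then $v_m>\theta$ and $\ell_{F+aW}(x)\ge c_1a-m^{-\alpha}$.

*Proof for (C).* Let $X$ be the ball of radius $1/2$ about the origin. Take $h=0$, $\rho(y)=2\sqrt m\,y$, $\delta=1/(8m)$ and $\theta=\delta/2$. Let $H(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,\delta]$, and $\delta s-\delta^2/2$ for $s\ge\delta$. Set
$$\varphi(s,v)=\frac{H(s-v-\delta)}{32m},\qquad w(v)=\frac{(v-1/4)_+^2}{32m}.$$
Property (H1) holds with $Q=\sqrt m$.

The vectors $\nabla v_i$ are orthogonal and have squared norm $4m$. Hence $F$ is convex and $\frac12$-smooth, and $W$ is convex and $\frac14$-smooth with $\nabla W(0)=0$. Also $\|\nabla\varphi_i\|\le\delta\sqrt{8m}/(32m)\le m^{-3/2}$. Clipping all $v_i$ to $[0,1]$ increases no term. So $F+aW$ has a global minimizer with $v\in[0,1]^m$, realized by $x_i=v_iu_i/(2\sqrt m)$, which lies in $X$. This proves (H2).

Taking all $v_i=1$ shows that $\min F=0$. Suppose some $v_i\le1/2$. Since $H(s)\ge\delta s-\delta^2/2$ everywhere,
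$$32m\,F(x)\ge\delta\big(\tfrac12-i\delta\big)-\tfrac12i\delta^2\ge\delta/4,$$
so $F(x)\ge2^{-10}m^{-2}$. A smaller loss thus forces all $v_i>1/2$, and then $W(x)\ge2^{-10}$. On the other hand, the point with $v_i=(1-2i/m)_+$ has $W=0$ and $F\le m^{-2}$. This proves (H3) with $c_1=2^{-10}$.

*Proof for (N).* We first build unscaled functions $F_0,W_0$ of a variable $y$. Fix a smooth non-decreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $R\ge1$, take
$$w(s)=\int_0^s\psi,\qquad \varphi(s,v)=-\psi(s)(\pi+2\arctan v)+w(-v),\qquad \rho(y_i)=\Big(1-\psi\Big(\frac{\|y_i\|}{2R}\Big)\Big)y_i .$$
Then (H1) holds with $\theta=1/2$ and $Q=2R$.

The first and second derivatives of $w,\varphi,\rho$ are bounded uniformly in $R$ and $d$. Each $y_i$ enters at most two links. So the gradient of $\sum_j\varphi_j$ with respect to $y_i$ has norm at most an absolute constant $G$. Put
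$$R=2G+3,\qquad h(y)=\frac{G+1}2\sum_i(\|y_i\|-R+1)_+^2 .$$
The function $F_0+aW_0$ is $C$-smooth, is at most $0$ at the origin, and is at least $-2\pi m$ everywhere. Each link has gradient norm at most $C$, and $\|\nabla W_0\|\le C\sqrt m$.

Suppose $\|\nabla F_0(y)\|<1/2$. Then all $\|y_i\|<R$, since otherwise the gradient with respect to $y_i$ has norm at least $(G+1)-G=1$. Hence $v_i=\langle u_i,y_i\rangle$ near $y$.

We claim that all $v_i\ge1$. Otherwise let $i$ be the first index with $v_i<1$. We have $\partial_s\varphi\le0$ everywhere, and $\partial_v\varphi(s,v)\le-1$ when $s\ge1$ and $v\le1$. Therefore
$$\langle u_i,\nabla_{y_i}F_0(y)\rangle\le-1+\frac{G+1}{R-1}=-\frac12,$$
a contradiction. It follows that $\|\nabla W_0(y)\|=\sqrt{m/2}$.

Finally, set $F(x)=\frac{c'}mF_0(\sqrt m\,x)$ and $W(x)=\frac{c'}mW_0(\sqrt m\,x)$. A small absolute constant $c'$ gives (H2). The triangle inequality gives (H3) with $c_1=c'/2$. ∎

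### B.2 Late Progress Cannot Be Checked

**Lemma 6.** There is an absolute constant $c_0\in(0,1)$ such that the risk $r$ of every algorithm satisfies the following.

(a) $r(\sigma)\ge c_0E_T(\sigma)$ for all $\sigma\ge0$.

(b) For all $0\le t<T$ and $0\le\sigma\le\sigma'$,
$$r(\sigma)\ge c_0E_t(\sigma)\qquad\text{or}\qquad r(\sigma')\ge c_0\min\{1,\sigma'/\sqrt{N_{>t}}\}.$$

*Proof.* Fix $t\le T$, $\sigma$, and an even $m\ge64$. Draw the $u_i$ independently and uniformly from the unit sphere. The risk is at least the expected loss averaged over this draw.

**The Oracle.** Let $B=1+\lfloor\sigma^2m^{2\alpha-2\beta}/2\rfloor$, and let $\xi$ be Bernoulli with mean $1/B$. Let $j=j(x)$ be the largest $i\in\{0,\dots,m\}$ with $|v_i|>\theta$. With $\varphi_{m+1}=0$, define
$$g(x,\xi)=\nabla h(x)+\sum_{i=1}^{j}\nabla\varphi_i(x)+B\xi\,\nabla\varphi_{j+1}(x).$$
By (H1), all later links have zero gradient, so $g$ is unbiased. By (H2), its variance is at most $(B-1)m^{2\beta-2\alpha}\le\sigma^2/2$.

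**Hidden Directions.** Let $n_s$ be the number of rounds among $1,\dots,s$ that contain a sample with $\xi=1$, capped at $m$. Treat the output as a query in round $T+1$.

Consider an auxiliary run in which round $s$ replaces $j(x)$ by the largest $i\le n_{s-1}$ with $|v_i|>\theta$. Condition on all samples and on the algorithm's randomness. By induction, the answers through round $s$ depend only on $u_1,\dots,u_{n_s}$. So a query in round $s$ is independent of $u_i$ for $i>n_{s-1}$. For such $i$, Chebyshev's inequality gives
$$\mathbb P(|v_i|>\theta)\le\frac{Q^2}{d\theta^2}.$$
Take $d\ge16(N+1)mQ^2/\theta^2$. With probability at least $15/16$,
$$\text{every query of every round }s\text{ has }|v_i|\le\theta\text{ for all }i>n_{s-1}.\tag{5}$$
On this event the auxiliary run coincides with the real run. Hence (5) holds for the real run with probability at least $15/16$.

**Slow Progress.** If $k_t(B)\ge m/128$, the choice of $B$ gives $E_t(\sigma)\le C_1m^{-\alpha}$ for an absolute constant $C_1$. Assume from now on that
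$$C_1m^{-\alpha}<E_t(\sigma).\tag{6}$$
Then $k_t(B)<m/128$, and Lemma 1(a) gives $\mathbb En_t\le S_t(B)\le m/32$. By Markov's inequality,
$$\mathbb P(n_t>m/2)\le1/16.\tag{7}$$

**Part (a).** Take $t=T$ and the smallest even $m\ge64$ satisfying (6). Then $m^{-\alpha}\ge cE_T(\sigma)$. By (5) and (7), the output has $|v_m|\le\theta$ with probability at least $7/8$. By (H3), its loss is then at least $c_1m^{-\alpha}$.

**Part (b).** We may assume $\sigma'>0$. Put
$$q=\frac1{16N_{>t}},\qquad a=\min\Big\{1,\frac{\sigma'}{\sqrt{32N_{>t}}}\Big\}.$$
Take the smallest even $m\ge64$ that satisfies (6) and $m^{-\alpha}\le c_1a/2$. Then $m^{-\alpha}\ge c\min\{E_t(\sigma),a\}$.

If $r(\sigma)\ge c_1m^{-\alpha}/4$, one of the two alternatives holds, because $r(\sigma')\ge r(\sigma)$. Otherwise, Markov's inequality shows that the output $\hat x$ on $(F,g)$ has $\ell_F(\hat x)<c_1m^{-\alpha}$ with probability at least $3/4$.

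Now give the objective $F+aW$ the oracle
$$\tilde g(x,\xi,\zeta)=g(x,\xi)+\frac{a\zeta}q\nabla W(x),$$
where $\zeta$ is an independent Bernoulli variable with mean $q$. This oracle is unbiased, and its variance is at most $\sigma^2/2+a^2/q\le\sigma'^2$.

Run the algorithm on both problems with the same $u_i$, the same $\xi$'s and the same internal randomness. If (5) holds and $n_t\le m/2$, then $\nabla W=0$ at every query through round $t$, however large those rounds are. With probability at least $15/16$, all $N_{>t}$ later samples have $\zeta=0$. The two runs are therefore identical with probability at least $13/16$.

By (H3), with probability at least $3/4-3/16>1/2$, the loss on the second problem is at least $c_1a-m^{-\alpha}\ge c_1a/2$. Thus $r(\sigma')\ge c_1a/4$. ∎

*Proof of Proposition 2.* The lower bound is Lemma 6(a). For the upper bound, run the base method with one step per block, for the best $B$ in the definition of $E_T(\sigma)$. ∎

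### B.3 One Split Time for All Noise Levels

*Proof of Theorem 3(i).* Write $r=r_A$, and let
$$s=\inf\{r(\sigma)/\sigma:\ \sigma>0,\ r(\sigma)<c_0\},$$
with $\inf\emptyset=\infty$. By definition,
$$r(\sigma)\ge\min\{c_0,s\sigma\}\qquad\text{for all }\sigma>0.\tag{8}$$
Lemmas 6(a) and 1(c) give $s\ge c_0/\sqrt N$. So there is a largest $t\in\{0,\dots,T-1\}$ with $c_0/\sqrt{N_{>t}}\le2s$. For this $t$, (8) yields
$$r(\sigma)\ge\tfrac{c_0}2\min\{1,\sigma/\sqrt{N_{>t}}\}\qquad\text{for all }\sigma\ge0 .$$
Since $E_t\le4E_{t+1}$, it remains to prove $r(\sigma)\ge\frac{c_0}2E_{t+1}(\sigma)$ for all $\sigma$.

If $t+1=T$, this is Lemma 6(a). Otherwise $2s<c_0/\sqrt{N_{>t+1}}$. Choose $\sigma'>0$ with $r(\sigma')<c_0$ and $r(\sigma')\le2s\sigma'$. The second alternative of Lemma 6(b) fails for $\sigma'$ at time $t+1$. Hence
$$r(\sigma)\ge c_0E_{t+1}(\sigma)\qquad\text{for all }\sigma\le\sigma'.$$
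For $\sigma>\sigma'$, Lemma 1(b) gives
$$c_0E_{t+1}(\sigma)\le\frac\sigma{\sigma'}\,c_0E_{t+1}(\sigma')\le\frac\sigma{\sigma'}\,r(\sigma')\le2s\sigma .$$
Also $c_0E_{t+1}(\sigma)\le c_0$, so (8) completes the proof. ∎

## C. Proof of Theorem 4

We use Proposition 2 throughout to replace $r^*$ by $E_T$.

**Part (b).** Let $t$ be the largest index with $N_{>t}\ge N/2$. The first $t+1$ rounds contain more than half of the samples. The contribution per sample to $S_T(B)$ is $\min\{1/b_s,1/B\}$, which is non-increasing in $s$. Hence $S_{t+1}(B)\ge S_T(B)/2$ for every $B$. Lemma 1(b)–(d) gives $\Psi_t\le CE_T$, and Theorem 3(ii) applies.

**Part (c).** Lemma 1(b) and (c) give $\Psi_{T-1}\le(4+\sqrt{N/b_T})E_T$. Apply Theorem 3(ii).

**Part (a), Lower Bound.** Let $\nu=2\alpha-2\beta+2$, which is $5$ in (C) and $3$ in (N). Put $z=\min\{\sqrt T,K^{1/\nu}\}$. The claimed order is $z^\alpha$.

Take $k=\lceil T/z\rceil$ rounds of size $K$, followed by $T-k$ rounds of size $1$. Given an algorithm, let $t$ be as in Theorem 3(i).

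If $t<k$, then $r(0)\ge ck^{-\alpha}$, whereas $r^*(0)\le CT^{-\alpha}$. The ratio is at least $cz^\alpha$.

If $t\ge k$, then $N_{>t}\le T$, so $r(\sqrt T)\ge c$. Since $k\ge z$, the large rounds can be grouped into $\lfloor z\rfloor$ blocks, each with at least
$$\frac{kK}{2z}\ge\frac{Tz^{\nu-2}}2=\frac{Tz^{2\alpha-2\beta}}2$$
samples. By (1), $r^*(\sqrt T)\le Cz^{-\alpha}$. The ratio is again at least $cz^\alpha$.

**Part (a), Upper Bound in $T$.** Let $B$ be the largest integer with $k:=k_T(B)\ge\sqrt T$, and run the base method on these blocks. Compare its risk with the term of $E_T$ given by any $B'$ with $k'=k_T(B')\ge1$.

If $B'>B$, that term is at least $T^{-\alpha/2}$, while the loss is at most $1$.

If $B'\le B$, then $k'\le T\le k\sqrt T$. Since $BS_T(B)=\sum_s\min\{B,b_s\}$ is non-decreasing in $B$, Lemma 1(a) also gives $k'B'\le3kB$. So in both settings the bound (1) is at most $CT^{\alpha/2}$ times that term.

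Thus every schedule has price at most $CT^{\alpha/2}$.

**Part (a), Upper Bound in $K$.** It remains to treat $z=K^{1/\nu}\le\sqrt T$. Let $B=\lfloor z\rfloor\min_sb_s$ and $k=k_T(B)$. Then $S_T(B)\ge T/z\ge1$, so $N\ge B$ and $k\ge1$. Lemma 1(a) now gives $k\ge S_T(B)/3$. Moreover $\min\{B,b_s\}\ge b_s\lfloor z\rfloor/K$ for every $s$. Therefore
$$k\ge\frac T{3z},\qquad kB\ge\frac N{6z^{\nu-1}}.\tag{9}$$

In (C), the base method on these blocks has risk at most $\min\{1,\,Cz^2(T^{-2}+\sigma/\sqrt N)\}$. By Lemma 1(c), this is at most $Cz^2E_T(\sigma)$.

In (N), use the blocks to simulate a constant schedule of $k$ rounds of size $B$. Its rounds can be merged into any number $j\in\{1,\dots,k\}$ of blocks, each of size at least $kB/(2j)$. Its tuned error is therefore at most
$$C\min\Big\{1,\ \min_{1\le j\le k}\Big[j^{-1/2}+\sigma\sqrt{\tfrac{j}{kB}}\Big]\Big\}\le C\Big(k^{-1/2}+\big(\sigma/\sqrt{kB}\big)^{1/2}\Big).$$
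By part (b), one algorithm attains this for all $\sigma$ up to a factor $C\log^3(2T)$. By (9), Lemma 1(c) and the bound of $1$ on the loss, its risk is at most $C\log^3(2T)\,z^{1/2}E_T(\sigma)$. ∎

**Almost Surely Bounded Noise (Remark 4).** Let $T\ge3$ and $K=T^4$. Take the schedule of the lower bound, so that $k=\lceil\sqrt T\rceil<T$. Repeat the proof of Lemma 6(b) with $t=k$, $\sigma=0$ and $a=1$. The first oracle is exact, and the noise of the second has norm at most $1/q\le16T$. Every algorithm thus has risk at least $cT^{-\alpha/2}$ with exact gradients, or at least $c$ with noise bounded by $16T$. By (1), the tuned errors in these two cases are at most $CT^{-\alpha}$ and $CT^{-\alpha/2}$. The price is at least $cT^{\alpha/2}$. ∎
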